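# Minimax Active Learning under the Bernstein Condition: Star Number, VC Dimension, and the Rate of Every Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax label complexity of pool-based active learning under the Bernstein class condition with parameters $(a,\alpha)$, for a class of VC dimension $d$ and star number $s$. We show that
$$\widetilde O\Big(a^2\varepsilon^{2\alpha-2}\min\Big\{s,\frac{d}{a\varepsilon^\alpha}\Big\}\Big)$$
labels suffice for excess error $\varepsilon$. The previous bound has the product $sd$ in place of $s$, and the improvement proves a conjecture of Hanneke and Yang (2015). The learner is proper and does not know $a$ or $\alpha$.

We then prove lower bounds that hold for every class. If $s=\infty$, then $\Omega(a\varepsilon^{\alpha-2})$ labels are necessary, which is the passive rate. This determines the exponent of $1/\varepsilon$ for every VC class. If $s<\infty$ and $\varepsilon$ is small, the coefficient of $a^2\varepsilon^{2\alpha-2}$ is at least $d+s/d^{\min\{1,2-2\alpha\}}$, up to logarithmic factors.

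Finally, we give two classes with the same $d$ and $s$, one attaining the upper bound and the other the lower bounds. Thus these bounds are the best possible in terms of $d$ and $s$, up to logarithmic factors.

## 1 Introduction

In pool-based active learning, a learner has an unlimited supply of unlabeled examples and pays only for the labels it requests. It seeks a classifier whose error is within $\varepsilon$ of the best error in a class $\mathcal H$.

A standard noise assumption is the *Bernstein class condition*: a hypothesis with excess error $\xi$ disagrees with the best hypothesis on a region of mass at most $a\xi^\alpha$. This condition allows the Bayes classifier to lie outside $\mathcal H$, and it underlies many analyses of general-purpose active learners [Kol10, Han11]. Under it, passive learning uses $\widetilde O(ad\varepsilon^{\alpha-2})$ labels, where $d$ is the VC dimension [MN06].

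Hanneke and Yang [HY15] bounded the minimax label complexity $\Lambda$ in six noise models, using $d$ and the *star number* $s$. For most of these models, they also gave classes that span the gap between their upper and lower bounds. For the Bernstein condition, their upper bound is
$$\Lambda=\widetilde O\Big(a^2\varepsilon^{2\alpha-2}\min\Big\{sd,\frac{d}{a\varepsilon^\alpha}\Big\}\Big).\tag{1.1}$$
The factor $s$ bounds the size of the region in which labels are requested, and the factor $d$ pays for uniform convergence within it. They conjectured that the product can be avoided [HY15, Section 5].

> **Motivating Question 1 (Upper bound).** Can $sd$ in (1.1) be replaced by $s$ for every class?

On the lower-bound side, even the exponent of $\varepsilon$ is undetermined. Intervals, rectangles and halfspaces in the plane all have $s=\infty$. For such classes, the general bounds of [HY15] place the exponent of $1/\varepsilon$ between $\max\{1,2-2\alpha\}$ and the passive value $2-\alpha$. The smaller value is correct under Tsybakov noise. Under the Bernstein condition, the larger value is correct for a class consisting of a star alone [HY15]. That example does not transfer to larger classes, because adding hypotheses makes the Bernstein condition harder to satisfy.

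> **Motivating Question 2 (Individual classes).** Which classes admit a better exponent than passive learning under the Bernstein condition?

Once the exponent is known, it remains to understand the coefficient.

> **Motivating Question 3 (Tightness).** How large and how small can the label complexity be among classes with given $d$ and $s$?

### 1.1 Overview of the Main Results

Write
$$s_\alpha=\frac{s}{d^{\min\{1,\,2-2\alpha\}}}.$$
Table 1 compares our bounds with those of [HY15].

**Table 1.** Label complexity for small $\varepsilon$, omitting logarithmic factors. In the last column, $a$ is fixed.

| | $s<\infty$: coefficient of $a^2\varepsilon^{2\alpha-2}$ | $s=\infty$ |
|---|---|---|
| Upper bound [HY15] | $sd$ | $d\varepsilon^{\alpha-2}$ |
| **Upper bound (Theorem 3.2)** | $s$ | $d\varepsilon^{\alpha-2}$ |
| Lower bound for every class [HY15] | $d+s^{(2\alpha-1)_+}$ | $d\varepsilon^{2\alpha-2}+\varepsilon^{-1}$ |
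| **Lower bound for every class (Theorems 4.1, 4.2)** | $d+s_\alpha$ | $d\varepsilon^{2\alpha-2}+\varepsilon^{\alpha-2}$ |

**Question 1: Removing the product.**

**Theorem 1.1 (informal version of Theorem 3.2).** *For every class, a proper learner that does not know $(a,\alpha)$ attains (1.1) with $s$ in place of $sd$.*

For a class that is a linear space over $\mathbb F_2$, such as parities or graph cuts, we have $s=d$. The coefficient then falls from $d^2$ to the optimal $d$.

**Question 2: The rate of every class.**

**Theorem 1.2 (informal version of Theorems 4.1 and 4.2).** *Every class with $s=\infty$ needs $\Omega(a\varepsilon^{\alpha-2})$ labels. For small $\varepsilon$, every class with $s<\infty$ needs $\widetilde\Omega\big((d+s_\alpha)a^2\varepsilon^{2\alpha-2}\big)$ labels.*

So active learning improves the exponent exactly when the star number is finite.

**Question 3: Both ends are attained.**

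**Theorem 1.3 (informal version of Theorem 5.1).** *Two classes with the same $d$ and $s$ attain, respectively, the bound of Theorem 1.1 and the bounds of Theorem 1.2.*

### 1.2 Main Techniques

**Challenge 1: Sampling before the labels are known.** We want to estimate the error difference between each hypothesis and a reference hypothesis, with accuracy proportional to their distance. Brakensiek and Guruswami [BG25] showed that the sizes of all sets in a family can be approximated multiplicatively from a small weighted sample. Its size is nearly the *non-redundancy* of the family, which for disagreement sets is at most $s$. Our sums carry unknown signs, so the sampling probabilities must work for every choice of signs.

- **Technique 1: one convex–concave game for all sampling rates.** As in [BG25], we apply Gilmer's entropy method [Gil22] to unions of sets and then use minimax duality. Our payoff is the Lovász extension of entropy, which is convex in the inverse sampling rates and concave in the law of a random set. A single saddle point gives all the rates.

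**Challenge 2: Hypotheses outside the star.** A hard instance hides a weak signal at one of many noisy locations. An arbitrary class may contain a hypothesis that flips many of these locations at little cost, which violates the Bernstein condition.

- **Technique 2: noise-free points as obstacles.** We arrange that any hypothesis flipping much more than one hiding place also errs on noise-free points. For infinite stars, Ramsey's theorem gives such an arrangement with universal constants. For finite stars, we use a random split followed by a packing argument.

**Challenge 3: Learning with a coefficient below $s$.** To match the lower bound, a learner must avoid resolving every point of a star.

- **Technique 3: improper screening.** Our example is divided into blocks, and each hypothesis uses only one. Coarse estimates find either the best block or many moderately good blocks. In the second case, their union beats every hypothesis in the class.

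## 2 Preliminaries

Let $\mathcal H$ be a class of at least three classifiers $\mathcal X\to\{-1,+1\}$, with VC dimension $d<\infty$. We adopt the model and measurability conventions of [HY15]. For a distribution $P$ on $\mathcal X\times\{-1,+1\}$ with marginal $\mu$, let
$$\operatorname{er}(h)=P(h(X)\ne Y),\qquad \mathcal E(h)=\operatorname{er}(h)-\inf_{h'\in\mathcal H}\operatorname{er}(h').$$
The pairs $(X_i,Y_i)_{i\ge1}$ are i.i.d. from $P$. A learner sees all the $X_i$, requests labels sequentially, and outputs a classifier. It is *proper* if the output always lies in $\mathcal H$.

**Noise condition.** For $a\ge1$ and $\alpha\in(0,1]$, we write $P\in\mathrm{BC}(a,\alpha)$ if some $h^*\in\mathcal H$ with $\mathcal E(h^*)=0$ satisfies
$$\mu(h\ne h^*)\le a\,\mathcal E(h)^\alpha\qquad\text{for all }h\in\mathcal H.$$
For $\varepsilon,\delta\in(0,1/2)$, let $\Lambda=\Lambda(\mathcal H)$ be the least label budget with which some learner, proper or not, achieves $\mathcal E(\hat h)\le\varepsilon$ with probability at least $1-\delta$ for every $P\in\mathrm{BC}(a,\alpha)$. Throughout,
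$$r=a\varepsilon^\alpha,\qquad\text{so that}\qquad (r/\varepsilon)^2=a^2\varepsilon^{2\alpha-2}.$$

**Star number.** Points $x_1,\dots,x_m$ form a *star* with center $h_0\in\mathcal H$ if, for each $i$, some $h_i\in\mathcal H$ differs from $h_0$ at $x_i$ and at no other $x_j$. The star number $s$ is the supremum of the sizes of stars. It satisfies $s\ge d$.

For a family $\mathcal F$ of subsets of $[n]$, the *non-redundancy* $\operatorname{nr}(\mathcal F)$ is the largest size of a set $T$ such that each $i\in T$ has some $A\in\mathcal F$ with $A\cap T=\{i\}$.

**Sampling error.** Given $q\in(0,1]^n$ and $\sigma\in[-1,1]^n$, draw independent $\zeta_i\sim\mathrm{Bernoulli}(q_i)$ and put
$$S(A)=\sum_{i\in A}\sigma_i(\zeta_i/q_i-1).$$
If $q_i=\bar q$ for all $i\in A$, then for $\gamma\in(0,1]$ and $u>0$,
$$\Pr\Big(|S(A)|>\frac\gamma2|A|+\frac{2u}{\gamma\bar q}\Big)\le2e^{-u}.\tag{2.1}$$
Indeed, each summand is centered, and both its magnitude and its variance are at most $1/\bar q$. Hence $\mathbb E e^{\pm tS(A)}\le e^{t^2|A|/\bar q}$ for $0<t\le\bar q$. Apply Markov's inequality with $t=\gamma\bar q/2$.

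**Standard facts.** We use the following.

- (F1) A family of VC dimension $v$ has at most $(n+1)^v$ traces on $n$ points (Sauer's lemma).
- (F2) With probability $1-\delta$, a sample of size $O((v+\log(1/\delta))/\varepsilon^2)$ estimates the probabilities of all sets in such a family within $\varepsilon$ [Tal94].
- (F3) If $F$ is submodular on $2^{[n]}$ and $F(\emptyset)=0$, then $\widehat F(z)=\int_0^\infty F(\{i:z_i>u\})\,du$ is convex and positively homogeneous on $\mathbb R_+^n$ [Lov83].
- (F4) A sum $Z$ of independent Bernoulli variables exceeds $2\mathbb EZ+u$ with probability at most $e^{-u}$.

**Additional notation.** The letters $c,C$ denote positive universal constants. The notation $\widetilde O,\widetilde\Omega$ hides powers of $\log(d/(\varepsilon\delta))$. Shannon entropy, in nats, is $\mathsf H$.

## 3 An Upper Bound for Every Class

### 3.1 Algorithm

The algorithm is a standard elimination scheme [BBL06, Kol10] with importance-weighted estimates [BDL09]. Its sampling probabilities come from the following result, proved in Appendix C.

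**Proposition 3.1.** *Let $n\ge2$, $\ell=\log(n+1)$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. Let $\mathcal F\subseteq2^{[n]}$ and $s'=\max\{1,\operatorname{nr}(\mathcal F)\}$. There is $q\in(0,1]^n$, depending only on $(\mathcal F,\gamma,\delta)$, with*
$$\sum_iq_i\le2^{14}\,s'\ell^3\gamma^{-2}\log(6\ell/\delta),$$
*such that for each fixed $\sigma\in[-1,1]^n$,*
$$\Pr\big(|S(A)|\le\gamma|A|\text{ for all }A\in\mathcal F\big)\ge1-\delta.$$

**Algorithm 1.** The inputs are $\mathcal H,\varepsilon,\delta$. Set
$$n=\Big\lceil \frac{C(d+\log(1/\delta))}{\varepsilon^2}\Big\rceil,\quad \ell=\log(n+1),\quad \bar k=\lceil\log_2(2/\varepsilon)\rceil,\quad \delta'=\frac{\delta}{4\bar k}.$$
Let $V_0\subseteq\mathcal H$ contain one hypothesis for each labeling of $X_1,\dots,X_n$ realized by $\mathcal H$. For $k=1,\dots,\bar k$, with $\xi_k=2^{-k}$:

1. Choose any $h_k\in V_{k-1}$. For $h\in V_{k-1}$, let $A_h=\{i\le n:h(X_i)\ne h_k(X_i)\}$.
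2. Set $\rho_k=\max\{\xi_k,\max_{h\in V_{k-1}}|A_h|/n\}$ and $\gamma_k=\xi_k/(4\rho_k)$.
3. Let $q$ be whichever of the following vectors has the smaller sum:
   - the vector of Proposition 3.1 for $(\{A_h\}_{h\in V_{k-1}},\gamma_k,\delta')$;
   - the constant vector with entries $\min\{1,\,4(d\ell+\log(2/\delta'))/(\gamma_k^2\rho_kn)\}$.
4. Draw fresh independent $\zeta_i\sim\mathrm{Bernoulli}(q_i)$, and request $Y_i$ when $\zeta_i=1$.
5. Compute $\widehat R_k(h)=n^{-1}\sum_{i\in A_h}Y_ih_k(X_i)\zeta_i/q_i$.
6. Keep $V_k=\{h\in V_{k-1}:\widehat R_k(h)\le\min_{V_{k-1}}\widehat R_k+\xi_k/2\}$.

Output any $\hat h\in V_{\bar k}$.

### 3.2 Label Complexity Upper Bound

For an arbitrary distribution, define
$$\operatorname{diam}(\xi)=\max\Big\{\xi,\ \sup\{\mu(h\ne h'):h,h'\in\mathcal H,\ \mathcal E(h),\mathcal E(h')\le\xi\}\Big\}.$$

**Theorem 3.2.** *For every $P$, with probability at least $1-\delta$, Algorithm 1 returns $\hat h\in\mathcal H$ with $\mathcal E(\hat h)\le\varepsilon$ and requests at most*
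$$C\ell^4\log\frac\ell\delta\cdot\sup_{\varepsilon\le\xi\le2}\frac{\min\{s\operatorname{diam}(\xi)^2,\ d\operatorname{diam}(\xi)\}}{\xi^2}\tag{3.1}$$
*labels. In particular, for all $a\ge1$ and $\alpha\in(0,1]$,*
$$\Lambda\le C\ell^4\log\frac\ell\delta\cdot\Big(\frac r\varepsilon\Big)^2\min\Big\{s,\frac dr\Big\}.\tag{3.2}$$

The proof is in Appendix B.

## 4 Lower Bounds for Every Class

In this section and the next, assume $a\ge32$ and $\delta\le1/8$. The lower bounds apply to improper learners, even when the marginal is known and the Bayes classifier belongs to $\mathcal H$. They are proved in Appendix D.

### 4.1 Infinite Star Number

**Theorem 4.1.** *If $s=\infty$ and $r\le1/4$, then*
$$\Lambda\ge c\Big(\frac r\varepsilon\Big)^2\Big(d+\frac1r\Big)\ge c\,a\varepsilon^{\alpha-2}.$$

Fix $\mathcal H$, $a$, $\alpha\in(0,1)$ and a sufficiently small $\delta$. Combining Theorem 4.1 with the bounds of [HY15] gives
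$$\lim_{\varepsilon\to0}\frac{\log\Lambda}{\log(1/\varepsilon)}=\begin{cases}2-2\alpha,&s<\infty,\\ 2-\alpha,&s=\infty.\end{cases}$$
The first case was already known, and Theorem 4.1 supplies the second. In particular, the separation between Tsybakov noise and the Bernstein condition holds for every VC class with infinite star number.

### 4.2 Finite Star Number

**Theorem 4.2.** *If $6\le s<\infty$ and $r\le c/(sd\log s)$, then*
$$\Lambda\ge c\Big(\frac r\varepsilon\Big)^2\Big(d+\frac{s_\alpha}{\log^2s}\Big).$$

For $s\le5$, the bounds of [HY15] already match up to logarithmic factors.

## 5 Two Extremal Classes: Impossibility of Sharper Bounds in $d$ and $s$

Let $\mathcal X=[K]\times[d]$, where $3\le K\le\infty$, and call $\{j\}\times[d]$ the $j$th *block*. For $A\subseteq\mathcal X$, let $h_A$ equal $+1$ on $A$ and $-1$ elsewhere. Define
$$\mathcal H_{\rm sparse}=\{h_A:|A|\le d\},\qquad \mathcal H_{\rm block}=\{h_A:A\text{ lies in one block}\}.$$
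Both classes have VC dimension $d$. Both contain $h_\emptyset$ and all singletons, so both have star number $s=Kd$.

**Theorem 5.1.** *If $r\le1$, then*
$$\Lambda(\mathcal H_{\rm sparse})\ge c\Big(\frac r\varepsilon\Big)^2\min\Big\{s,\frac dr\Big\},\qquad 
\Lambda(\mathcal H_{\rm block})\le\widetilde O\bigg(\Big(\frac r\varepsilon\Big)^2\Big(d+\min\Big\{s_\alpha,\frac1r\Big\}\Big)\bigg).$$

The proof is in Appendix E. The first bound matches Theorem 3.2. The second matches Theorems 4.1 and 4.2 throughout their ranges. For instance, if $s=d^2$ and $\alpha\le1/2$, the two classes have coefficients $d^2$ and $d$ for small $\varepsilon$, while (1.1) gives $d^3$.

## 6 Further Discussions

- **Intermediate accuracies.** The largest label complexity for given $(d,s)$ is determined for all $r\le1$. For finite $s$, we have determined the smallest only when $r\le c/(sd\log s)$.
- **Logarithmic factors.** We have not optimized them, nor the threshold $a\ge32$ in the lower bounds.
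- **Computation.** Algorithm 1 solves a game over all labelings of the pool realized by $\mathcal H$. We do not know whether an empirical risk minimization oracle suffices to find its sampling probabilities efficiently.
- **A finer parameter.** By Theorem 5.1, no function of $(d,s)$ gives the coefficient for every class. It remains open whether another combinatorial parameter does.

## References

[ABE14] N. Ailon, R. Begleiter, E. Ezra. Active learning using smooth relative regret approximations with applications. *JMLR*, 2014.

[BBL06] M.-F. Balcan, A. Beygelzimer, J. Langford. Agnostic active learning. *ICML*, 2006.

[BDL09] A. Beygelzimer, S. Dasgupta, J. Langford. Importance weighted active learning. *ICML*, 2009.

[BG25] J. Brakensiek, V. Guruswami. Redundancy is all you need. *STOC*, 2025. arXiv:2411.03451.

[Gil22] J. Gilmer. A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055, 2022.

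[HAH+15] T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, R. Schapire. Efficient and parsimonious agnostic active learning. *NeurIPS*, 2015.

[Han11] S. Hanneke. Rates of convergence in active learning. *Annals of Statistics*, 2011.

[Han25] S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.

[HY15] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015. arXiv:1410.0996.

[Kää06] M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.

[Kol10] V. Koltchinskii. Rademacher complexities and bounding the excess risk in active learning. *JMLR*, 2010.

[KZJJ21] J. Katz-Samuels, J. Zhang, L. Jain, K. Jamieson. Improved algorithms for agnostic pool-based active classification. *ICML*, 2021.

[Lov83] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[MN06] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

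[RR11] M. Raginsky, A. Rakhlin. Lower bounds for passive and active learning. *NeurIPS*, 2011.

[Sim15] P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

[Sio58] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[Tal94] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 1994.

[ZC14] C. Zhang, K. Chaudhuri. Beyond disagreement-based agnostic active learning. *NeurIPS*, 2014.

## A Additional Literature Review

Disagreement-based methods [BBL06, Kol10, Han11] have bounds involving the product of $d$ and the disagreement coefficient, whose worst case is governed by $s$ [HY15]. Later methods choose query probabilities by optimization [ZC14, HAH+15]. The closest to Algorithm 1 is that of [KZJJ21], which minimizes a Gaussian width over sampling designs. Estimators whose error is proportional to the distance from a reference hypothesis are the *smooth relative regret approximations* of [ABE14]. Their general construction also multiplies $d$ by the disagreement coefficient.

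Hanneke [Han25] obtained the optimal leading term of agnostic active learning as a function of the best error in the class. The Bernstein condition permits that error to be a constant, in which case this term is of order $d/\varepsilon^2$.

The closest result to Proposition 3.1 is [BG25, Theorem 1.1], which gives sparsifiers of size $O(\operatorname{nr}(\mathcal F)\log^6n/\gamma^2)$ for unsigned sums by recursive sampling. Lemma C.2 below is a version of their entropy bound for sparse distributions, and the observation that non-redundancy bounds the VC dimension of unions is also taken from there. Lemma C.1 replaces their recursion.

Lower bounds that hide a signal among many locations appear in [RR11, HY15]. The bounded alternation of VC classes along homogeneous sequences is familiar from model theory [Sim15]. The repeated sign tests of Appendix E follow [Kää06, HY15].

## B Proof of Theorem 3.2

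**Step 1: The pool.** Let $\widehat{\operatorname{er}}$ and $\hat\mu$ denote empirical error and empirical measure on the first $n$ examples. The sets $\{h\ne h'\}$ form a family of VC dimension $O(d)$. By (F2), with probability at least $1-\delta/2$,
$$|\widehat{\operatorname{er}}(h)-\operatorname{er}(h)|\le\varepsilon/4,\qquad|\hat\mu(h\ne h')-\mu(h\ne h')|\le\varepsilon/4\tag{B.1}$$
for all $h,h'\in\mathcal H$. Condition on such a pool, including its labels.

**Step 2: One stage.** Condition also on the stages before $k$. The signs $\sigma_i=Y_ih_k(X_i)$ are then fixed, and
$$\widehat R_k(h)-\big(\widehat{\operatorname{er}}(h)-\widehat{\operatorname{er}}(h_k)\big)=S(A_h)/n.$$
With probability at least $1-\delta'$,
$$|S(A_h)|/n\le\gamma_k\rho_k=\xi_k/4\qquad\text{for all }h\in V_{k-1}.\tag{B.2}$$
For the first choice of $q$, this is Proposition 3.1. For the second, it is trivial if $q\equiv1$. Otherwise it follows from (2.1) with $u=d\ell+\log(2/\delta')$ and a union bound using (F1).

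By (F4), the stage requests at most $2\sum_iq_i+\log(1/\delta')$ labels, except with probability $\delta'$. The failure probabilities total at most $\delta/2+2\bar k\delta'=\delta$. Assume that no failure occurs.

**Step 3: Elimination.** Let $\tilde h$ minimize $\widehat{\operatorname{er}}$ over $V_0$, and hence over $\mathcal H$. By (B.2) and induction, $\tilde h$ is never removed, and every $h\in V_k$ satisfies $\widehat{\operatorname{er}}(h)\le\widehat{\operatorname{er}}(\tilde h)+\xi_k$. This also holds for $k=0$, with $\xi_0=1$. By (B.1),
$$\mathcal E(h)\le\xi_k+\varepsilon/2\qquad\text{for all }h\in V_k.$$
Since $\xi_{\bar k}\le\varepsilon/2$, the output has excess error at most $\varepsilon$.

**Step 4: Counting labels.** For $k\le\bar k$ we have $\xi_k>\varepsilon/4$. Thus the members of $V_{k-1}$ have excess error at most $4\xi_k$, and (B.1) gives $\rho_k\le2\operatorname{diam}(4\xi_k)$.

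A set witnessing the non-redundancy of $\{A_h\}$ indexes a star centered at $h_k$, so $\operatorname{nr}(\{A_h\})\le s$. Therefore
$$\sum_iq_i\le C\ell^3\log(\ell/\delta)\,\xi_k^{-2}\min\{s\rho_k^2,\ d\rho_k\}.$$
Summing over $\bar k=O(\ell)$ stages, with $4\xi_k\in(\varepsilon,2]$, proves (3.1).

Under $\mathrm{BC}(a,\alpha)$, the triangle inequality gives $\operatorname{diam}(\xi)\le2a\xi^\alpha$ for $\xi\le2$. Both $\xi^{2\alpha-2}$ and $\xi^{\alpha-2}$ are nonincreasing, so (3.1) is at most the right side of (3.2). Halting the algorithm at that budget proves (3.2). ∎

## C Proof of Proposition 3.1

Adding the empty set to $\mathcal F$ does not change its non-redundancy, so assume $\emptyset\in\mathcal F$.

### C.1 Completion of the Proof

Let $z$ be the vector of Lemma C.1 below, and put $W=64s'\ell^2$. Partition $[n]$ into the levels
$$I_m=\{i:2^m\le z_i<2^{m+1}\},\qquad 0\le m\le\log_2n.$$
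There are at most $3\ell$ levels. For $u\in[2^{m-1},2^m)$ we have $I_m\subseteq\{i:z_i>u\}$. Lemma C.1 thus gives, for every random member $A$ of $\mathcal F$,
$$\sum_m2^m\,\mathsf H(A\cap I_m)\le W(\mathbb E|A|+1).\tag{C.1}$$

**Step 1: A prior on each level.** Let $\pi$ maximize
$$\Psi(\pi)=\sum_m2^m\,\mathsf H_\pi(A\cap I_m)-W\,\mathbb E_\pi|A|$$
over laws on $\mathcal F$, and let $\pi_m$ be the law of $A\cap I_m$ under $\pi$. For $A_0\in\mathcal F$, the one-sided derivative of $\Psi$ toward the point mass at $A_0$ is
$$\sum_m2^m\log\frac1{\pi_m(A_0\cap I_m)}-W|A_0|-\Psi(\pi),$$
interpreted as $+\infty$ if some probability vanishes. By maximality, this derivative is nonpositive. By (C.1), $\Psi(\pi)\le W$. Hence every nonempty $A_0\in\mathcal F$ satisfies
$$\sum_m2^m\log\frac1{\pi_m(A_0\cap I_m)}\le2W|A_0|.\tag{C.2}$$

Suppose $A_0$ meets $I_m$. Applying (C.1) to the uniform law on $\{\emptyset,A_0\}$ gives $2^m\log2\le\frac32W|A_0|$. Summing a geometric series yields
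$$\sum_{m:\,A_0\cap I_m\ne\emptyset}2^m\le5W|A_0|.\tag{C.3}$$

**Step 2: Sampling.** Set $\lambda=\log(6\ell/\delta)\ge1$ and $\Gamma=28\lambda W/\gamma^2$. Define $q_i=\min\{1,\Gamma2^{-m}\}$ for $i\in I_m$. Then
$$\sum_iq_i\le2\Gamma\sum_i1/z_i\le8\ell\Gamma\le2^{14}s'\ell^3\lambda/\gamma^2.$$

Fix $\sigma$. For each level $m$ and each $T\subseteq I_m$ with $\pi_m(T)>0$, apply (2.1) with $u=\lambda+\log(1/\pi_m(T))$. The failure probabilities sum to at most $3\ell\cdot2e^{-\lambda}=\delta$. Outside the failure event,
$$|S(T)|\le\frac\gamma2|T|+\frac{2\cdot2^m}{\gamma\Gamma}\Big(\lambda+\log\frac1{\pi_m(T)}\Big).$$
This includes the levels with $q_i=1$, where $S(T)=0$. Summing over the nonempty traces of $A_0$ and using (C.2) and (C.3), we obtain
$$|S(A_0)|\le\frac\gamma2|A_0|+\frac{14\lambda W}{\gamma\Gamma}|A_0|=\gamma|A_0|.\qquad∎$$

### C.2 Auxiliary Lemmas

**Lemma C.1 (One vector for all laws).** *There is $z\in[1,n]^n$ with $\sum_i1/z_i\le4\ell$ such that every random member $A$ of $\mathcal F$ satisfies*
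$$\int_0^\infty\mathsf H\big(A\cap\{i:z_i>u\}\big)\,du\le32s'\ell^2(\mathbb E|A|+1).$$

*Proof.* Let $\Phi(z,\pi)$ be the left side minus the right side, for $A\sim\pi$. The admissible vectors $z$ form a compact convex set. The function $F_\pi(B)=\mathsf H_\pi(A\cap B)$ is the joint entropy of the indicators indexed by $B$, so it is submodular. By (F3), $\Phi$ is convex in $z$. It is also continuous, and it is concave in $\pi$ because entropy is concave. By the minimax theorem [Sio58], it suffices to find, for each fixed $\pi$, an admissible $z$ with $\Phi(z,\pi)\le0$.

Let $p_i=\Pr_\pi(i\in A)$ and $J=\lceil\log_2n\rceil$. Define
$$B_j=\{i:2^{-j-1}<p_i\le2^{-j}\}\quad(0\le j<J),\qquad B_J=\{i:p_i\le2^{-J}\}.$$
Set $z_i=|B_j|$ for $i\in B_j$. Then $\sum_i1/z_i\le J+1\le4\ell$. Moreover, $\sum_j|B_j|2^{-j}\le2\mathbb E|A|+1$.

By (F3), $\widehat F_\pi$ is subadditive. Together with Lemma C.2, this gives
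$$\widehat F_\pi(z)\le\sum_j|B_j|\,\mathsf H(A\cap B_j)\le16s'\ell^2(2\mathbb E|A|+1)+1\le32s'\ell^2(\mathbb E|A|+1).\qquad∎$$

**Lemma C.2 (Sparse laws have small entropy).** *Let $A$ be a random member of $\mathcal F$, let $p\in(0,1]$, and suppose that $\Pr(i\in A)\le p$ for all $i\in B$. Then*
$$\mathsf H(A\cap B)\le16ps'\ell^2+1/n.$$

*Proof.* Put $k=\lceil1/(2p)\rceil$. Let $A^1,\dots,A^k$ be independent copies of $A\cap B$, and let $U$ be their union.

If a union of members of $\mathcal F$ has trace $\{i\}$ on a set, then so does one of those members. Hence the family of unions has VC dimension at most $s'$, and (F1) gives $\mathsf H(U)\le s'\ell$.

For $i\in B$, define
$$P_{j,i}=\Pr(i\in A^j\mid A^j\cap[i-1]),\qquad Q_i=\prod_j(1-P_{j,i}),\qquad v_i=\mathbb E[P_{1,i}(1-P_{1,i})].$$
Given all the prefixes $A^j\cap[i-1]$, the probability that $i\notin U$ is $Q_i$. The probability $1-Q_i$ is at least that of exactly one copy containing $i$. Therefore
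$$Q_i(1-Q_i)\ge\sum_jP_{j,i}(1-P_{j,i})\prod_{j'\ne j}(1-P_{j',i})^2.$$
By independence, Jensen's inequality and $(k-1)p\le1/2$,
$$\mathbb E[Q_i(1-Q_i)]\ge kv_i(1-p)^{2(k-1)}\ge kv_i/4.$$

Let $\varphi$ be the binary entropy function, which satisfies $\varphi(x)\ge2x(1-x)$. The prefixes of the copies determine the prefix of $U$, so the chain rule gives
$$s'\ell\ge\mathsf H(U)\ge\sum_{i\in B}\mathbb E\varphi(Q_i)\ge\frac k2\sum_{i\in B}v_i.$$
Thus $\sum_{i\in B}v_i\le4ps'\ell$.

Finally, let $\eta=(n+1)^{-2}$. For $x\le1/2$, taking the tangent at $\eta$ gives
$$\varphi(x)\le x\log(e/x)\le x\log(1/\eta)+\eta\le4\ell\,x(1-x)+\eta.$$
By symmetry, the resulting bound on $\varphi$ holds on all of $[0,1]$. Hence
$$\mathsf H(A\cap B)=\sum_{i\in B}\mathbb E\varphi(P_{1,i})\le4\ell\cdot4ps'\ell+n\eta.\qquad∎$$

## D Proofs of Theorems 4.1 and 4.2

All our lower bounds use the following structure.

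**Definition D.1.** Let $G\ge1$ and $M\ge2$ be integers, and let $\kappa\ge1$. A *$(G,M,\kappa)$-configuration* consists of:

- a finite set $X\subseteq\mathcal X$, a finite measure $\nu$ on $X$, and a center $h_0\in\mathcal H$;
- a set $N\subsetneq X$ of *noisy* points, the other points being *clean*;
- pairwise disjoint *needles* $N_{g,j}\subseteq N$ with $\nu(N_{g,j})\ge1$, for $g\in[G]$ and $j\in[M]$.

Write $A(h)=\{x\in X:h(x)\ne h_0(x)\}$, and $A_\theta=\bigcup_gN_{g,\theta_g}$ for $\theta\in[M]^G$. We require:

- (N1) For each $\theta$, some $h_\theta\in\mathcal H$ has $A(h_\theta)=A_\theta$.
- (N2) For all $\theta$ and $h\in\mathcal H$,
$$\nu\big((A(h)\triangle A_\theta)\cap N\big)\le\max\{\kappa G,\ 31\,\nu(A(h)\setminus N)\}.$$

**Lemma D.2.** *Let $a\ge32$ and $\delta\le1/8$. If a $(G,M,\kappa)$-configuration satisfies $r\,\nu(X)\le2G$ and $\kappa\varepsilon\le1$, then*
$$\Lambda\ge2^{-18}\,GM\kappa^{2\alpha-2}(r/\varepsilon)^2.$$

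We prove the lemma in Section D.3. When applying it, note that $\varepsilon\le r/32$.

If $d\ge3$, put $G=\lfloor(d-1)/2\rfloor$ and take $2G+1$ shattered points. Make one of them clean, with mass zero. Give the others mass one and divide them into $G$ pairs of singleton needles. This is a $(G,2,2)$-configuration, so
$$\Lambda\ge c\,d\,(r/\varepsilon)^2\qquad\text{whenever }d\ge3\text{ and }r\le1.\tag{D.1}$$

### D.1 Infinite Star Number

Let $M=\lfloor1/(2r)\rfloor$, so that $M\ge\max\{2,1/(4r)\}$. We construct a $(1,M,4)$-configuration of total mass $4M$. Lemma D.2 then gives $\Lambda\ge2^{-24}r/\varepsilon^2$. Together with (D.1), this proves Theorem 4.1, since $d\le1/r$ when $d\le2$.

**Step 1: A homogeneous star.** Define $b_0=1$, $b_{i+1}=4b_i+2Md$ and $n=2b_d+2d+2$. Given a center $h_0$, say that a sequence of points *realizes* a binary word if some $h\in\mathcal H$ differs from $h_0$ on that sequence exactly at the ones of the word.

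Take a sufficiently large ordered star. For each $m\le n$ in turn, color its $m$-point subsequences by the set of words they realize, and apply Ramsey's theorem. This yields a star $x_1,\dots,x_n$ in which subsequences of equal length realize the same words. Let $\mathcal W$ be the set of all these words. It is closed under deleting letters.

**Step 2: The needle length.** For $b\le b_d$, let $k(b)$ be the largest $k$ such that
$$0^b(10)^k0^b\in\mathcal W.$$
The star property gives $k(b)\ge1$. Every word of length $d+1$ can be obtained from $(10)^{d+1}$ by deletions, and no $d+1$ points are shattered, so $k(b)\le d$. Also, $k(b)$ is nonincreasing in $b$. Hence $k(b_i)=k(b_{i+1})$ for some $i<d$. Call this value $k$, and put $b=b_i$.

**Step 3: The configuration.** Let $X$ consist of the first $4b+2Mk\le b_{i+1}$ points.

- The first $2b$ points and the last $2b$ points form two clean *guards*. Each guard has total mass $M$, spread evenly.
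- The middle points form $Mk$ consecutive pairs, each a noisy point followed by a clean point. Each middle point has mass $1/k$.
- The noisy points are divided into $M$ needles of $k$ consecutive noisy points each.

Each needle has mass one, and $\nu(X)=4M$. The indicator word of a needle is obtained by deleting zeros from $0^{b_{i+1}}(10)^k0^{b_{i+1}}$. It therefore belongs to $\mathcal W$ and is realized on $X$. This proves (N1).

For (N2), fix $h$ and let $v=\nu(A(h)\setminus N)$. Suppose first that the word of $h$ has fewer than $b$ zeros in some guard. Then $v\ge M/2$, while $\nu(N)=M$, so (N2) holds.

Otherwise, at most $k$ middle pairs read $10$, by the definition of $k(b)$. Every other flipped noisy point is followed by a flipped clean point. Hence $\nu(A(h)\cap N)\le1+v$, and the left side of (N2) is at most $2+v\le\max\{4,2v\}$. ∎

### D.2 Finite Star Number

Let $X$ be a star of size $s$ with center $h_0$, and let $\mathcal F=\{A(h):h\in\mathcal H\}$. This family contains all singletons, and $|\mathcal F|\le(s+1)^d$. Put
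$$D=\lceil8(d\log(s+1)+1)\rceil.$$
The assumption on $r$ ensures that $rsD\le2$ and $D\varepsilon\le1$. So Lemma D.2 applies to both configurations below.

**Step 1: A random split.** Include each point in $N_0$ independently with probability $1/2$. By Hoeffding's inequality,
$$\Pr(|A\setminus N_0|<|A|/4)\le e^{-|A|/8}.$$
Summed over $A\in\mathcal F$ with $|A|\ge D$, these probabilities are at most $1/e$. On the other hand, $|N_0|\ge s/2$ with probability at least $1/2$.

Choose an outcome with $|N_0|\ge s/2$ in which none of the bad events occurs, and delete one point from $N_0$. Then $N_0\subsetneq X$ and $|N_0|\ge s/3\ge2$. Moreover, for every $N\subseteq N_0$,
$$|A\cap N|\le3|A\setminus N|\qquad\text{for all }A\in\mathcal F\text{ with }|A|\ge D.\tag{D.2}$$

**Step 2: Singleton needles.** Take $N=N_0$ and the counting measure, and let each noisy point be a needle. The left side of (N2) is at most $|A(h)\cap N|+1$. By (D.2), this is at most $\max\{D,4|A(h)\setminus N|\}$. We obtain a $(1,|N_0|,D)$-configuration, and hence
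$$\Lambda\ge c\,sD^{2\alpha-2}\Big(\frac r\varepsilon\Big)^2\ge\frac{c\,s}{d^{2-2\alpha}\log^2s}\Big(\frac r\varepsilon\Big)^2.\tag{D.3}$$
Since $s/\log^2s$ is bounded below, this also gives $\Lambda\ge c\,d(r/\varepsilon)^2$ when $d\le2$.

**Step 3: Large needles.** Put $k_t=D/2^t$ and $T=\lfloor\log_2D\rfloor+1$. For $t=0,\dots,T-1$, choose a maximal collection of disjoint members of $\mathcal F$ that lie in $N_t$ and have size greater than $k_t/2$. Remove their union from $N_t$ to obtain $N_{t+1}$.

No member of $\mathcal F$ contained in $N_t$ has size greater than $k_t$. For $t=0$ this follows from (D.2), and for later $t$ from maximality. As $k_T<1$ and $\mathcal F$ contains the singletons, $N_T$ is empty. Some step $t$ therefore removes at least $s/(3T)$ points, using
$$M\ge\frac{s}{3TD}\ge\frac{c\,s}{d\log^2s}$$
sets with sizes in $(k_t/2,k_t]$.

Suppose $M\ge2$. Use these sets as needles, with $N=N_t$. Give each noisy point mass $2/k_t\le2$ and each clean point mass $D$. Each needle then has mass in $(1,2]$, and $\nu(X)\le sD$.

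If $A(h)\subseteq N$, the left side of (N2) is at most $4$. Otherwise $v=|A(h)\setminus N|\ge1$, and (D.2) bounds the left side by
$$2\max\{D,3v\}+2\le31Dv.$$
So this is a $(1,M,4)$-configuration, and
$$\Lambda\ge\frac{c\,s}{d\log^2s}\Big(\frac r\varepsilon\Big)^2.\tag{D.4}$$
If $M=1$, then $s/(d\log^2s)\le C$, and (D.4) follows from $\Lambda\ge c\,d(r/\varepsilon)^2$. Combining (D.1), (D.3) and (D.4) proves Theorem 4.2. ∎

### D.3 Proof of Lemma D.2

Set
$$w=\frac{r\kappa^{\alpha-1}}{2G},\qquad\gamma=\frac{8\varepsilon}{Gw}=\frac{16(\kappa\varepsilon)^{1-\alpha}}a\le\frac12.$$
Since $w\nu(X)\le1$, we can complete $w\nu$ to a probability measure $\mu$ by placing the remaining mass on a clean point. Under $P_\theta$, the marginal is $\mu$, clean points have label $h_0(x)$, and noisy points have conditional label mean $\gamma h_\theta(x)$. Thus $h_\theta$ is the Bayes classifier.

**Step 1: The Bernstein condition.** For a classifier $h$, put
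$$u=\mu\big((A(h)\triangle A_\theta)\cap N\big),\qquad v=\mu(A(h)\setminus N).$$
Then $\mathcal E(h)=\gamma u+v$ and $\mu(h\ne h_\theta)=u+v$.

Let $h\in\mathcal H$. If $u\le31v$, then $u+v\le32\,\mathcal E(h)\le a\,\mathcal E(h)^\alpha$. Otherwise (N2) gives $u\le b:=\kappa Gw$. Since $2b=a(\kappa\varepsilon)^\alpha\le a(\gamma b)^\alpha$, we get
$$u+v\le2u\le2b^{1-\alpha}u^\alpha\le a(\gamma u)^\alpha\le a\,\mathcal E(h)^\alpha.$$
Hence $P_\theta\in\mathrm{BC}(a,\alpha)$.

**Step 2: Decoding.** Let $\hat h$ be the output of a learner, and let $N_g=\bigcup_jN_{g,j}$ be the $g$th *group*. Choose $\hat\theta_g$ to minimize $\mu((A(\hat h)\cap N_g)\triangle N_{g,j})$ over $j$.

Two distinct needles are at distance at least $2w$. So if $\hat\theta_g\ne\theta_g$, then $\hat h$ differs from $h_\theta$ on mass at least $w$ within $N_g$. Writing $F$ for the fraction of wrongly decoded groups, we obtain
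$$\mathcal E(\hat h)\ge\gamma wGF=8\varepsilon F.$$

**Step 3: Information.** Suppose the learner requests at most $n\le GM/(768\gamma^2)$ labels. Let $\theta$ be uniform, and put $\tau=8n/G$. On every run, at most $G/8$ groups receive more than $\tau$ requests.

Fix $g$ and the other coordinates of $\theta$. Halt the learner just before its number of requests in $N_g$ would exceed $\tau$. Let $\mathbb P_j$ be the law of the stopped transcript when $\theta_g=j$. Let $\mathbb P_0$ be its law when the label mean is $\gamma h_0(x)$ throughout $N_g$.

Let $T_j$ count the requests in $N_{g,j}$ in the stopped run. The unlabeled data have the same law in all these experiments. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\gamma\log\frac{1+\gamma}{1-\gamma}\cdot\mathbb E_0T_j\le3\gamma^2\,\mathbb E_0T_j,\qquad\text{where }\sum_jT_j\le\tau.$$
The events $E_j=\{\text{not halted},\ \hat\theta_g=j\}$ are disjoint. By Pinsker's and Jensen's inequalities,
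$$\frac1M\sum_j\mathbb P_j(E_j)\le\frac1M+\sqrt{\frac{3\gamma^2\tau}{2M}}\le\frac12+\frac18.$$
Adding the groups with more than $\tau$ requests, the expected fraction of correctly decoded groups is at most $3/4$. Thus $\mathbb EF\ge1/4$, which implies $\Pr(F>1/8)\ge1/7>\delta$.

For some $\theta$, the learner therefore has excess error above $\varepsilon$ with probability greater than $\delta$. Consequently,
$$\Lambda>\frac{GM}{768\gamma^2}\ge2^{-18}GM\kappa^{2\alpha-2}(r/\varepsilon)^2.\qquad∎$$

## E Proof of Theorem 5.1

### E.1 The Sparse Class

Take $h_0=h_\emptyset$, $G=d$ and $M=\min\{K-1,\lfloor2/r\rfloor\}\ge2$. Use the needles $N_{g,j}=\{(j,g)\}$, each of mass one, and one further clean point of mass zero. Every hypothesis has at most $d$ positive points, so this is a $(d,M,2)$-configuration. It satisfies $r\nu(X)\le2d$, and Lemma D.2 gives the claim. ∎

### E.2 The Block Class

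Let $f(x)=\mathbb E[Y\mid X=x]$, and write
$$\operatorname{val}(A)=\sum_{x\in A}\mu(x)f(x),\qquad\operatorname{cost}(A)=\sum_{x\in A}\mu(x)|f(x)|.$$
Then $\operatorname{er}(h_A)=\operatorname{er}(h_\emptyset)-\operatorname{val}(A)$. Let $h^*=h_{A^*}$, let $\mathcal B^*$ be a block containing $A^*$, and put $v^*=\operatorname{val}(A^*)$. We need a set of value at least $v^*-\varepsilon$.

Define
$$\gamma=\varepsilon/r\in[\varepsilon,1],\quad t_0=\gamma/4,\quad\mathcal T=\{2^it_0:i\ge0\}\cap(0,1],\quad J=|\mathcal T|,\quad\lambda=C\log\frac{d}{\varepsilon\delta}.$$
All failure probabilities below sum to at most $\mathrm{poly}(d\lambda/\varepsilon)\,e^{-\lambda}\le\delta$. We work outside these failure events.

**A sign test.** Every point of positive mass recurs infinitely often in the pool, and the other points can be ignored. The procedure $\mathrm{Test}(x,t)$ requests labels of fresh copies of $x$. After $u$ labels with mean $\hat f$, it stops if
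$$\sqrt{2\lambda/u}\le\max\{t,|\hat f|\}/8,$$
and it then accepts if $\hat f\ge3t/4$. It always stops within $O(\lambda/t^2)$ labels.

By Hoeffding's inequality, we may assume $|\hat f-f(x)|\le\sqrt{2\lambda/u}$ throughout. The test then accepts when $f(x)\ge t$, rejects when $f(x)<t/2$, and uses $O(\lambda/\max\{t,|f(x)|\}^2)$ labels.

**The learner.** For each $\xi\in\{2^i\varepsilon:i\ge0\}\cap(0,1]$ and each $t\in\mathcal T$, perform a *screening run*:

1. Put $p=\xi/(4Jt)$, and take $m=\lceil8\lambda/p\rceil$ fresh unlabeled examples.
2. Run $\mathrm{Test}(x,t)$ once at each distinct point among them. Abandon the run if it would use more than $Q=C\lambda^2J^2\gamma^{-2}\min\{s_\alpha,1/r\}$ labels.
3. Score each block by the empirical mass of its accepted points. Shortlist the $256J$ blocks with the highest scores, or all blocks if there are fewer.

Finally, run $\mathrm{Test}(x,t_0/2)$ at every point of every shortlisted block. Output $h_{\hat A}$, where $\hat A$ is the set of points accepted in this final step.

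There are $O(\lambda^2)$ screening runs and $O(\lambda^3)$ shortlisted blocks. The number of labels is thus $O(\lambda^2Q+\lambda^4d/\gamma^2)$, as claimed.

Every point of $\hat A$ has $f>0$, and $\hat A$ contains every shortlisted point with $f\ge t_0/2$. This already suffices if $v^*\le\varepsilon$. Otherwise, fix the grid value $\xi$ with $\xi\le v^*<2\xi$.

**Step 1: Consequences of the Bernstein condition.** Let $B$ lie in one block. Applying the condition to $h_B$ and $h_\emptyset$ and using the triangle inequality gives
$$\mu(B)\le2a\big(v^*+\operatorname{cost}(B)\big)^\alpha.\tag{E.1}$$
If $B\subseteq\mathcal B^*$, applying it to $h_{A^*\triangle B}$ gives $\mu(B)\le a\operatorname{cost}(B)^\alpha$. For $B=\mathcal B^*\cap\{0<f<t_0\}$, it follows that
$$\operatorname{cost}(B)\le t_0\mu(B)\le\tfrac14\varepsilon^{1-\alpha}\operatorname{cost}(B)^\alpha.$$
Hence $\operatorname{cost}(B)\le\varepsilon/4$, and
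$$\operatorname{val}(\mathcal B^*\cap\{f\ge t_0\})\ge v^*-\varepsilon/4\ge3\xi/4.\tag{E.2}$$
The left side is at most $\sum_{t\in\mathcal T}2t\,\mu(\mathcal B^*\cap\{f\ge t\})$. So some $t\in\mathcal T$ satisfies
$$\mu(\mathcal B^*\cap\{f\ge t\})\ge\frac{\xi}{4Jt}=p.\tag{E.3}$$
Consider the run for this pair $(\xi,t)$. Since $p\le1$, we have $m\le36\lambda Jt/\xi$.

**Step 2: This run is not abandoned.** Its cost is at most
$$C\lambda m/t^2\le C\lambda^2J/(\varepsilon\gamma)=C\lambda^2J\gamma^{-2}/r.$$
This suffices if $s_\alpha\ge1/r$. Assume therefore that $s_\alpha<1/r$, which implies $K\le1/\varepsilon$.

Assign each tested point $x$ to the least $\tau\in\{t,2t,4t,\dots\}$ with $\tau\ge|f(x)|$. At most $J+1$ values occur, and a test assigned to $\tau$ costs $O(\lambda/\tau^2)$. For a block $\mathcal B$ and such a $\tau$, put
$$B=\mathcal B\cap\{|f|\le\tau\},\qquad y=\max\{1,\tau\mu(B)/\xi\}.$$
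By (F4) and a union bound, the number of distinct sample points in $B$ is at most
$$\min\{d,\ 2m\mu(B)+\lambda\}\le73\lambda J\min\{d,y\}.$$

We claim that $1/\tau\le6y^{\alpha-1}/\gamma$. If $y=1$, this follows from $\tau\ge t_0$. If $y>1$, then $\operatorname{cost}(B)\le y\xi$, and (E.1) gives
$$y\xi/\tau=\mu(B)\le2a(3y\xi)^\alpha.$$
The claim follows because $a\xi^{\alpha-1}\le a\varepsilon^{\alpha-1}=1/\gamma$.

The tests assigned to $(\mathcal B,\tau)$ therefore cost at most
$$C\lambda^2J\gamma^{-2}\min\{d,y\}\,y^{2\alpha-2}\le C\lambda^2J\gamma^{-2}d^{(2\alpha-1)_+}.$$
Sum over the $K$ blocks and the values of $\tau$. Since $Kd^{(2\alpha-1)_+}=s_\alpha$, the total is at most $Q$.

**Step 3: The shortlist has enough value.** By (E.3) and a Chernoff bound, $\mathcal B^*$ has score at least $p/2$.

For a block $\mathcal B$, let $p_{\mathcal B}=\mu(\mathcal B\cap\{f\ge t/2\})$, and put $u=\lceil mp/2\rceil\ge4\lambda$. If $p_{\mathcal B}<p/16$, the probability that $\mathcal B\cap\{f\ge t/2\}$ receives at least $u$ sample points is at most
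$$(2ep_{\mathcal B}/p)^u\le(2ep_{\mathcal B}/p)\,2^{1-u}.$$
These probabilities sum to at most $(2e/p)2^{1-u}$, even when there are infinitely many blocks. We may thus assume that every block with score at least $p/2$ has $p_{\mathcal B}\ge p/16$, and consequently
$$\operatorname{val}(\mathcal B\cap\{f\ge t/2\})\ge\frac{tp}{32}=\frac{\xi}{128J}.$$

If $\mathcal B^*$ is shortlisted, then $\operatorname{val}(\hat A)\ge v^*-\varepsilon/4$ by (E.2). Otherwise, $256J$ shortlisted blocks have score at least $p/2$, so $\operatorname{val}(\hat A)\ge2\xi>v^*$. In both cases $\mathcal E(h_{\hat A})\le\varepsilon$. ∎
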